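# Population Minimizer and Bayes Consistency of Median Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Median boosting aims to reduce the probability $L$ of missing the response by more than $\epsilon$. We ask what it estimates when the response is noisy. We show that its localized objective estimates the center of the conditional *modal interval*, which is the Bayes regressor, wherever this interval has probability above $1/2$. Without localization this fails: as the Bayes error $L^*$ tends to zero, the worst error of a population minimizer is asymptotic to $(4/e)\sqrt{L^*}/\log(1/L^*)$. We then show that the original localized algorithm is inconsistent, and that a rescaled version is strongly consistent. A two-sided variant needs neither localization nor the majority condition.

## 1 Introduction

Kégl [1] introduced MEDBOOST, which combines base regressors by a weighted median. In [2] he analyzed LOCMEDBOOST, in which each base regressor also carries an input-dependent confidence. Median boosting has since been used for sample compression [3] and realizable regression [4], and has been extended to vector responses [5]. The generalization bounds in [2, 5] compare the test error with a robust training error. They do not say whether the Bayes error $L^*$ is reached. For a population minimizer of the exponential loss, the argument of [1, 2] gives only $L\le2\sqrt{L^*(1-L^*)}$. For ADABOOST, by contrast, the population minimizer [6], the sharp excess-risk bound [7, 8] and consistency [9] are all known. To our knowledge, the corresponding questions have not been raised for median boosting.

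In Section 2 we find the population minimizer of the localized objective. Its median is the target of mode regression [10], which in general differs from the conditional median. We prove a sharp excess-risk bound and determine exactly when near-minimizers are near-optimal. In Section 3 we compute the price of dropping the confidence functions, and give an objective that avoids this price. In Section 4 we turn to the algorithms and prove consistency.

The closest result we know is the Fisher consistency, for finitely many ordered labels, of immediate-threshold losses [11], which include the left-right loss of [12]. Our two-sided objective is their analogue for overlapping windows, with targets shifted by $\pm\epsilon$ as in [13]. The objective of [2] is not of this form, since it multiplies the two one-sided losses instead of adding them. Writing a loss as a mixture of cost-weighted errors and minimizing level by level is a known technique [14, 15]. A majority condition like ours appears for multiclass hinge losses [16]. We take the rescaling step from [17] and the idea of truncating the loss from [9].

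## 2 The LOCMEDBOOST objective and its minimizer

Let $(X,Y)$ be a random point of $\mathbb R^d\times\mathbb R$, and let $D_n$ consist of $n$ independent copies. Fix $\epsilon>0$, and write $W_z=[z-\epsilon,z+\epsilon]$ and $L(f)=\mathbf P[Y\notin W_{f(X)}]$. A base hypothesis is a regressor $h\in\mathcal H$ with a confidence function $\kappa\in\mathcal K$ taking values in $[0,1]$. Its *reward* is $\theta(\mathbf x,y)=2I\{y\in W_{h(\mathbf x)}\}-1$. In the terms of [2], we use the 0–1 cost and $\varrho=0$ throughout.

```
1  F_i ← 0 for all i
2  for t ← 1 to T
3      w_i ← exp(−F_i) / Σ_j exp(−F_j)
4      (h^(t), κ^(t)) ← a base hypothesis of maximum edge Σ_i w_i κ_i θ_i
5      α^(t) ← argmin over 0 ≤ α ≤ 1 of Σ_i w_i exp(−α κ_i θ_i)
6      F_i ← F_i + α^(t) κ_i θ_i
7      β ← argmin over 0 ≤ β ≤ 1 of Σ_i exp(−β F_i)
8      multiply all F_i and α^(1), …, α^(t) by β
9  return the median of the h^(t)(·) with weights α^(t) κ^(t)(·)
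```

Figure 1: Rescaled LOCMEDBOOST. Here $\kappa_i$ and $\theta_i$ are the confidence and reward at the $i$th training point. The original algorithm omits lines 7–8, leaves $\alpha$ unconstrained, and stops when $\alpha$ is negative or infinite. Rescaling by $\beta>0$ does not move the median.

At an input $\mathbf x$, the algorithm casts the *vote* $\mu_{\mathbf x}=\sum_t\alpha^{(t)}\kappa^{(t)}(\mathbf x)\delta_{h^{(t)}(\mathbf x)}$. More generally, a vote is any finite measure $\mu$ on $\mathbb R$. Write $\Lambda=\mu(\mathbb R)$, and for $|s|<\Lambda$ define the quantile
$$q_s=\inf\{z:\mu((z,\infty))<(\Lambda-s)/2\}.$$
For $|s|\ge\Lambda$, put $q_s=+\infty$ if $s\ge0$ and $q_s=-\infty$ otherwise. Then $q_0$ is the weighted median, and $q_s$ is the quantile $f_{\rho+}$ of [2] at $s=\rho\sum_t\alpha^{(t)}$. On $(-\Lambda,\Lambda)$ the map $s\mapsto q_s$ is nondecreasing and right-continuous, and $\mu=\frac12\int_{-\Lambda}^\Lambda\delta_{q_s}\,ds$.

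Let $U(y)$ and $V(y)$ be the mass of $\mu$ above and below $W_y$. The *margin* and the *one-sided margins* are
$$F=\Lambda-2U-2V,\qquad F^+=\Lambda-2U,\qquad F^-=\Lambda-2V.$$

We first fix an input and let $P$ be the conditional law of $Y$. The objective is $r(\mu)=\mathbf Ee^{-F(Y)}$, and $r^*$ is its infimum over votes. For $z\in[-\infty,\infty]$, let
$$a(z)=P[Y<z-\epsilon],\quad b(z)=P[Y>z+\epsilon],\quad \ell=a+b,\quad c_s=e^{-s}a+e^sb.$$
These functions are lower semicontinuous, so $\ell$ and $c_s$ attain their minima $\ell^*$ and $c_s^*$. We call the minimizers of $\ell$ *modal centers*, and set $\gamma=1-2\ell^*$. Thus $\gamma>0$ means that some window has probability above $1/2$.

The following lemma expresses the objective through the errors of the quantiles.

**Lemma 1** *For every vote,*
$$\bar r(\mu):=\mathbf E\big[e^{-F^+}+e^{-F^-}\big]=\int_{\mathbb R}c_s(q_s)\,ds, \tag{1}$$
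$$r(\mu)\ge\tilde r(\mu):=\bar r(\mu)-e^{-\Lambda}=1-\int_0^\Lambda\big[e^{-s}-c_s(q_s)-c_{-s}(q_{-s})\big]ds. \tag{2}$$
*Equality holds in (2) if the support of $\mu$ has diameter at most $2\epsilon$.*

*Proof.* The inequality $q_s>y+\epsilon$ holds for $s>F^+(y)$ and fails for $s<F^+(y)$. Likewise, $q_s<y-\epsilon$ holds for $s<-F^-(y)$ and fails for $s>-F^-(y)$. Hence
$$e^{-F^+(y)}=\int e^{-s}I\{q_s>y+\epsilon\}\,ds,\qquad e^{-F^-(y)}=\int e^sI\{q_s<y-\epsilon\}\,ds,$$
and taking expectations gives (1). The range $|s|\ge\Lambda$ contributes $2e^{-\Lambda}$ to (1), which gives the last expression in (2). Finally,
$$e^{-F}-\big(e^{-F^+}+e^{-F^-}-e^{-\Lambda}\big)=e^{-\Lambda}(e^{2U}-1)(e^{2V}-1)\ge0, \tag{3}$$
and $UV=0$ when the support has diameter at most $2\epsilon$. ∎

The functional $\tilde r$ can be minimized one quantile at a time. We show that the resulting vote is always narrow enough for equality in (2).

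**Theorem 1** *Let $g(s)=e^{-s}-c_s^*-c_{-s}^*$, with positive and negative parts $g_+$ and $g_-$. Then*
$$r^*=1-\int_0^\infty g_+(s)\,ds.$$
*If $\gamma>0$, every minimizer of $r$ has $\Lambda>0$, and its quantile $q_s$ minimizes $c_s$ for all $|s|<\Lambda$. In particular, its median is a modal center. If $\gamma\le0$, the zero vote is a minimizer.*

*Proof.* The lower bound on $r^*$ follows from (2). The function
$$e^sg(s)=1-\min(a+e^{2s}b)-\min(e^{2s}a+b)$$
is continuous and nonincreasing, and equals $\gamma$ at $0$. So on $s\ge0$, $g$ is positive exactly on an interval $[0,\Lambda^*)$, which is nonempty if and only if $\gamma>0$. This settles the case $\gamma\le0$.

Let $z_s$ be the smallest minimizer of $c_s$ for $s\le0$, and the largest for $s>0$. For $z<z'$ we have $b(z)\ge b(z')$, so $e^s(c_s(z)-c_s(z'))$ is nondecreasing in $s$. It follows that $z_s$ is nondecreasing. For $0<s<\Lambda^*$,
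$$a(z_s)+b(z_{-s})\le e^s(c_s^*+c_{-s}^*)<1,$$
so $z_s-\epsilon\le Y\le z_{-s}+\epsilon$ with positive probability. Therefore $z_{\pm s}$ are finite and $z_s-z_{-s}\le2\epsilon$. For finite $\lambda\le\Lambda^*$, the vote
$$\nu_\lambda=\tfrac12\int_{-\lambda}^\lambda\delta_{z_s}\,ds \tag{4}$$
has quantile $z_s$ for almost every $|s|<\lambda$. Lemma 1 gives $r(\nu_\lambda)=1-\int_0^\lambda g$, which proves the formula for $r^*$.

Put $\bar D(s)=c_s(q_s)-c_s^*+c_{-s}(q_{-s})-c_{-s}^*\ge0$. For every vote we now have
$$\tilde r(\mu)-r^*=\int_0^\infty D(s)\,ds,\qquad D(s)=\begin{cases}g_-(s)+\bar D(s),&s<\Lambda,\\ g_+(s),&s\ge\Lambda.\end{cases} \tag{5}$$
For a minimizer, $D=0$ almost everywhere. Hence $\Lambda\ge\Lambda^*$, and $c_s(q_s)=c_s^*$ for almost every $|s|<\Lambda$. Right-continuity of $q_s$ and lower semicontinuity extend this to every such $s$. ∎

For example, let $\epsilon=1$ and let $Y$ have density $ye^{-y}$ on $y>0$. The best window has probability about $0.63$, and the optimal vote has median $\coth1\approx1.31$. The median of $Y$ is about $1.68$ and its mean is $2$. The theorem also explains the dispersion of the experts. If $P=N(m,\sigma^2)$ and $\gamma>0$, then $q_s=m+s\sigma^2/\epsilon$, so the optimal vote is uniform on an interval.

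To treat near-minimizers, define
$$\underline\ell(z)=\max\Big\{\min_{z'\le z}\ell(z'),\ \min_{z'\ge z}\ell(z')\Big\},\qquad\psi(t)=1-\sqrt{1-t^2}.$$
If $P$ has a unimodal density, then $\ell$ first decreases and then increases, so $\underline\ell=\ell$.

**Theorem 2 (Generalization of the ADABOOST bound in [7, 8])**

*(a) If $\gamma>0$, every vote satisfies*
$$r(\mu)-r^*\ \ge\ \tilde r(\mu)-r^*\ \ge\ \psi\big(\min\{\underline\ell(q_0)-\ell^*,\gamma\}\big).$$
*The function $\psi$ cannot be increased at any point of $(0,1]$.*

*(b) The error $\ell(q_0)$ tends to $\ell^*$ along every minimizing sequence of $r$ if and only if $\gamma>0$ and the modal centers form an interval, possibly a single point.*

*Proof.* (a) For $s>0$, let $\Delta_s=\max\{\ell(q_s),\ell(q_{-s})\}-\ell^*$ and $\xi_s=\min\{\Delta_s,\gamma\}$. Since $c_{\pm s}\ge e^{-s}\ell$ and $c_{\pm s}^*\le e^s\ell^*$,
$$\bar D(s)\ge e^{-s}\Delta_s-2\ell^*\sinh s. \tag{6}$$
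We claim that
$$D(s)\ge\xi_s\cosh s-\sinh s. \tag{7}$$
For $s<\Lambda$, this follows from (6) and $2\ell^*\le1-\xi_s$. For $s\ge\Lambda$, evaluating $c_{\pm s}$ at a modal center gives $g(s)\ge e^{-s}-2\ell^*\cosh s=\gamma\cosh s-\sinh s$.

Because $q_{-s}\le q_0\le q_s$, we have $\xi_s\ge\xi:=\min\{\underline\ell(q_0)-\ell^*,\gamma\}$. Integrating (7) over $0<s<\operatorname{artanh}\xi$ gives $\psi(\xi)$.

For sharpness, put mass $(1+\xi)/2$ at $0$ and $(1-\xi)/2$ at $3\epsilon$. Every vote has $F(0)+F(3\epsilon)\le0$, so $r^*\ge\sqrt{1-\xi^2}$. The vote $t\delta_{3\epsilon}$ has $\underline\ell(q_0)-\ell^*=\gamma=\xi$, and its objective tends to $1$ as $t\downarrow0$.

(b) If the modal centers form an interval, then
$$\underline\ell(m_k)\to\ell^*\quad\text{implies}\quad\ell(m_k)\to\ell^*. \tag{8}$$
To see this, we may assume by symmetry and passage to subsequences that all $m_k$ lie below the smallest modal center $u$. There are $m_k'\le m_k$ with $\ell(m_k')\to\ell^*$. Lower semicontinuity forces $m_k'\to u$, and hence $m_k\to u$. As a sum of monotone functions, $\ell$ has a left limit at $u$, and this limit must be $\ell^*$. Sufficiency follows from (a) and (8).

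Conversely, if $\gamma\le0$, the votes $t\delta_m$ with $t\downarrow0$ are minimizing for every $m$. If $\gamma>0$ and a nonmodal point $m$ lies between two modal centers, then (4) has equal mass on both sides of $m$. So $\nu_\lambda+t\delta_m$ has median $m$, and its objective can be made arbitrarily close to $r^*$. ∎

We now let the input vary. An *ensemble* $\boldsymbol\mu$ is a measurable family of votes $\mu_{\mathbf x}$. Write $f_s(\mathbf x)$ for their quantiles and $f=f_0$ for their median. Let $R,\tilde R,\bar R,R^*,L^*$ be the expectations over $X$ of $r,\tilde r,\bar r,r^*,\ell^*$.¹ By Theorem 1, an ensemble with $R=R^*$ is Bayes optimal at almost every input with $\gamma_{\mathbf x}>0$. At the other inputs $\ell^*_{\mathbf x}\ge1/2$, so such an ensemble has $L(f)\le2L^*$ for every distribution.

**Corollary 1** *Assume that $\gamma_X>0$ almost surely and $\tilde R(\boldsymbol\mu_n)\to R^*$. Then $\inf_sL(f_{n,s})\to L^*$. If the modal centers almost surely form an interval, then also $L(f_n)\to L^*$.*

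*Proof.* By (7), $\xi_s\le D(s)+s$. Where $\gamma_X\ge\gamma_0>0$, we have $\Delta_s\le\xi_s/\gamma_0$. Averaging over $X$ and $s\in(0,t)$ gives
$$\inf_sL(f_{n,s})-L^*\le\frac1{\gamma_0}\Big(\frac{\tilde R(\boldsymbol\mu_n)-R^*}t+t\Big)+\mathbf P[\gamma_X<\gamma_0].$$
Let $n\to\infty$, then $t\downarrow0$, then $\gamma_0\downarrow0$. For the second claim, Theorem 2(a) shows that $\underline\ell_X(f_n(X))\to\ell_X^*$ in probability. Apply (8) along almost surely convergent subsequences, and use dominated convergence. ∎

## 3 Setting $\kappa\equiv1$ and the price of constant confidence

MEDBOOST is the case $\kappa\equiv1$. Its ensembles are *unlocalized*: the mass $\Lambda$ is the same at every input. For additive noise independent of $X$ this costs nothing, since translates of a single vote approach $R^*$. In general, clean inputs call for a large $\Lambda$, and at noisy inputs the surplus is spent on outliers. The next theorem gives the worst-case effect, including the constant.

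**Theorem 3** *Let $0<L^*<1/2$, and let $\boldsymbol\mu$ minimize $R$ among unlocalized ensembles. Then $\Delta=L(f)-L^*$ satisfies*
$$\Delta\log\frac\Delta{eL^*}\le\frac2e\sqrt{L^*}. \tag{9}$$
*Let $M(p)$ be the supremum of $L(f)$ over distributions with $0<L^*\le p$ and over such minimizers. As $p\downarrow0$,*
$$M(p)\sim\frac4e\,\frac{\sqrt p}{\log(1/p)}.$$

*Proof.* We first show that little boosting weight lies outside the two extreme windows of the vote. We then show that a bad median requires such weight.

*Optimality conditions.* A small vote for the Bayes regressor has $R<1$, so $\Lambda>0$. Let $w_{\mathbf x}(dy)=e^{-F(\mathbf x,y)}P_{\mathbf x}(dy)$, with total mass $|w_{\mathbf x}|$, and let $\tau_{\mathbf x}=\max_zw_{\mathbf x}(W_z)$. The derivative of $R$ under scaling of the ensemble is zero. Its derivative under adding a regressor that attains $\tau_{\mathbf x}$ is nonnegative. Hence
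$$0=\mathbf E\int\big(2w_X(W_z)-|w_X|\big)\mu_X(dz)\le\Lambda\,\mathbf E\big[2\tau_X-|w_X|\big]\le0.$$
So $\mathbf E[|w_X|-2\tau_X]=0$, and almost every $\mu_{\mathbf x}$ is supported on the compact set $\{z:w_{\mathbf x}(W_z)=\tau_{\mathbf x}\}$.

Fix such an input and drop it from the notation. Let $u_1$ and $u_2$ be the smallest and largest points of the support, and let $J=W_{u_1}\cup W_{u_2}$. On $W_{u_1}\cap W_{u_2}$ we have $F=\Lambda$, so
$$|w|-2\tau=w(J^c)-w(W_{u_1}\cap W_{u_2})\ge w(J^c)-e^{-\Lambda}.$$
Taking expectations,
$$\mathbf E\,w_X(J_X^c)\le e^{-\Lambda}. \tag{10}$$

*A local inequality.* Let $\sigma=\ell(q_0)-\ell^*$, and define the jointly convex function $H(\sigma,\eta)=\int_0^\infty(\sigma-e^t\eta)_+\,dt$. We claim that
$$H(\sigma,\ell^*)\le\frac2e\sqrt{e^\Lambda w(J^c)\,\ell^*}. \tag{11}$$
Assume $\sigma>0$, and let $z^*$ be a modal center. Suppose $z^*>q_0$; the other case is the mirror image. On $S=W_{z^*}\setminus W_{q_0}$ the margin is nonpositive, so $w(S)\ge P(S)\ge\sigma$. Let $O=(-\infty,z^*-\epsilon)$, so that $P(O)\le\ell^*$.

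For $0<t<\Lambda$, the point $z=q_{-t}\le q_0$ lies in the support. Hence $w(W_z)\ge w(W_{z^*})$, and
$$w(W_z\cap O)=w(W_z\setminus W_{z^*})\ge w(W_{z^*}\setminus W_z)\ge w(S)\ge\sigma.$$
If $y\in W_z\cap J$, then $W_y$ contains $[u_1,z]$ or $[z,u_2]$. Each of these has vote at least $(\Lambda-t)/2$, so $F(y)\ge-t$. With $O'=O\setminus J$, it follows that
$$w(W_{q_{-t}}\cap O')\ge(\sigma-e^t\ell^*)_+ .$$
Also $\sigma\le w(O)\le e^\Lambda\ell^*$, so the right side vanishes for $t\ge\Lambda$. Integrating over $0<t<\Lambda$ and using $2\mu\ge\int_0^\Lambda\delta_{q_{-t}}dt$, we obtain
$$\int_{O'}2\mu(W_y)\,w(dy)\ge H:=H(\sigma,\ell^*).$$
If $H>0$, then $\omega=w(O')>0$. Jensen's inequality and the bound $e^x\ge e^2x^2/4$ for $x\ge0$ give
$$\ell^*\ge P(O')=e^{-\Lambda}\int_{O'}e^{2\mu(W_y)}w(dy)\ge e^{-\Lambda}\omega e^{H/\omega}\ge e^{-\Lambda}\frac{e^2H^2}{4\omega}.$$
Since $\omega\le w(J^c)$, this proves (11).

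*The upper bound.* Jensen's inequality, (11), Cauchy–Schwarz and (10) give $H(\Delta,L^*)\le(2/e)\sqrt{L^*}$. Direct integration shows that $H(\sigma,\eta)\ge\sigma\log(\sigma/(e\eta))$, so (9) follows. If $L^*\le p$ and $\Delta\ge\sqrt p/\log(1/p)$, the logarithm in (9) is at least $(\frac12-o(1))\log(1/p)$. This gives the upper bound on $M$.

*The lower bound.* Take $\Lambda$ large, and put $K=\lfloor\Lambda/2\rfloor$, $\zeta=1/\Lambda$ and $v=(\Lambda+\zeta)/(2K)$. There are two inputs.

- The first has probability $1-\pi$, response $0$, and vote $\Lambda\delta_0$.
- The second has probability $\pi$. Its response is $0$ with probability $1-\eta$, and $3j\epsilon$ with probability $\eta/K$ for $j=1,\dots,K$. Its vote is $\frac{\Lambda-\zeta}2\delta_0+v\sum_j\delta_{3j\epsilon}$.

Define $\eta,\tau,\pi$ by
$$\tau=(1-\eta)e^\zeta=\frac\eta Ke^{\Lambda-2v},\qquad(1-\pi)e^{-\Lambda}=\pi(K-1)\tau.$$
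All $K+1$ responses at the second input have weight $\tau$, and a window contains at most one of them. Thus the reward of every regressor satisfies
$$\mathbf E[\theta e^{-F}]\le(1-\pi)e^{-\Lambda}-\pi(K-1)\tau=0,$$
with equality when it picks support points of the votes. So the margin $F'$ of any unlocalized ensemble satisfies $\mathbf E[(F'-F)e^{-F}]\le0$, and by convexity our ensemble is a minimizer.

Its median at the second input is at least $3\epsilon$, so $L(f)\ge\pi(1-\eta)$. As $\Lambda\to\infty$,
$$\eta\sim Ke^{2-\Lambda},\qquad\pi\sim e^{-\Lambda}/K,\qquad L^*=\pi\eta\sim e^{2-2\Lambda}.$$
Hence $\pi\sim(4/e)\sqrt{L^*}/\log(1/L^*)$. Since $\Lambda$ ranges over all large reals, the lower bound on $M$ follows. ∎

In this example $\gamma_{\mathbf x}$ is close to $1$ at both inputs, so the loss is entirely due to the lack of localization.

Both this loss and the majority condition disappear if we minimize $\bar R$ instead of $R$. The *two-sided variant* runs Figure 1 on two copies of each training point, with rewards $1-2I\{h(\mathbf x)>y+\epsilon\}$ and $1-2I\{h(\mathbf x)<y-\epsilon\}$. Their margins are $F^+$ and $F^-$.

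**Theorem 4** *For every distribution, the infimum $\bar R^*$ of $\bar R$ is approached by unlocalized ensembles, and every ensemble satisfies*
$$\max\Big\{\inf_sL(f_s),\ \mathbf E\,\underline\ell_X(f(X))\Big\}-L^*\le2\sqrt{\bar R(\boldsymbol\mu)-\bar R^*}.$$

*Proof.* Use (4) with an arbitrary common $\lambda$ at all inputs, clipping $z_s$ to $[-k,k]$. Let $k\to\infty$ and then $\lambda\to\infty$. By (1) and dominated convergence, $\bar R$ tends to $\mathbf E\int c_s^*\,ds$. By (1) this is also a lower bound, so it equals $\bar R^*$. Hence $\bar R(\boldsymbol\mu)-\bar R^*=\int_0^\infty\mathbf E\bar D(s)\,ds$.

Let $\Delta$ be the left side of the claimed inequality. Then $\mathbf E\Delta_s\ge\Delta$ for all $s>0$. Inequality (6) holds whatever the sign of $\gamma$, and $\ell^*\le1-\Delta_s$. So $\mathbf E\bar D(s)\ge e^{-s}-(1-\Delta)e^s$. The positive part of the right side integrates to $(1-\sqrt{1-\Delta})^2\ge\Delta^2/4$. ∎

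## 4 The generalization error

ADABOOST can undo a step by adding the negated classifier. The negative of a reward function is not a reward function, so the original LOCMEDBOOST cannot withdraw a vote. This makes it inconsistent even where its objective is sound.

**Proposition 1** *Let $d=1$, let $\mathcal H$ be the constants, and let $\mathcal K$ be the indicators of intervals. For every small $\pi>0$ there is a distribution with $\gamma_X>0$ and $L^*=5\pi^3$ on which, almost surely for large $n$, the original algorithm stops with error $\pi$. There is another, with $L^*=2\pi^2$, on which its error is $\pi$ after every iteration.*

*Proof.* Let $X=\pm1$ with probability $(1-\pi)/2$ each, with $Y=0$ there. Let $X=0$ with probability $\pi$, with responses $3\epsilon,6\epsilon,9\epsilon$ of probabilities $1-\eta,\eta/2,\eta/2$. Then $L^*=\pi\eta$. For small $\pi$ and $\eta$, the population run is as follows, up to moving $h$ within a window.

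1. It selects $h=0$ on all three inputs, with $e^{2\alpha^{(1)}}=(1-\pi)/\pi$. The middle input now has weight $1/2$.
2. It selects $h=3\epsilon$ on the middle input, with edge $1/2-\eta>1/4$ and $e^{2\alpha^{(2)}}=(1-\eta)/\eta$. The middle weight is multiplied by $2\sqrt{\eta(1-\eta)}$, and is split $2:1:1$ among the responses.
3. It selects the first hypothesis again, with edge close to $1$. The middle weight returns to $1/2$ with the same split.
4. It selects a single outer input, with edge $1/4$ and $\alpha=\infty$, and stops.

The final vote $A$ for $0$ at the middle input satisfies $e^{2A}=(1-\pi)/(2\pi\sqrt{\eta(1-\eta)})$. If $\eta=5\pi^2$, then $A>\alpha^{(2)}$ for small $\pi$, because $2\sqrt5<5$. The median then misses all three responses. If $\eta=2\pi$, then already $\alpha^{(1)}>\alpha^{(2)}$. All relevant comparisons are strict, so they persist for large samples. ∎

Lines 7–8 of Figure 1 remove this obstacle. Let $\hat R$ be the average of $e^{-F_i}$.

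**Lemma 2 (Adaptation of Theorem 7 in [17])** *Let $F'$ be the margin of any finite ensemble of base hypotheses whose coefficients sum to at most $A$. After $T$ iterations of Figure 1, $\hat R(F)\le e^{2A^2/T}\hat R(F')$.*

*Proof.* Let $e_t=\log\hat R(F)-\log\hat R(F')$ after $t$ iterations. This sequence is nonincreasing, and we may assume $e_T>0$. The choice of $\beta$ ensures that $\sum_iw_iF_i\ge0$. By convexity of $\log\hat R$,
$$e_t\le\sum_iw_i(F_i'-F_i)\le\sum_iw_iF_i'.$$
So the next edge is at least $e_t/A$. Taking $\alpha$ equal to this edge is admissible, and Hoeffding's lemma gives $e_{t+1}\le e_t-e_t^2/(2A^2)$. Thus $1/e_{t+1}\ge1/e_t+1/(2A^2)$, and $e_T\le2A^2/T$. ∎

Call the base class *rich* for $R$, or for $\bar R$, if its finite ensembles approach the infimum of that objective. When the conditional laws have no atoms, constant regressors with indicators of dyadic cubes as confidences are rich for both.

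Indeed, for atomless $P$ both objectives are continuous under weak convergence of votes. Take a weakly dense sequence of finitely supported votes, starting with zero. Choosing the best of the first $N$ at each input approaches the infimum as $N\to\infty$, by dominated convergence. Outside a set of arbitrarily small probability, this choice agrees with one that is constant on each of finitely many disjoint dyadic cubes and zero elsewhere. The $N$ votes have bounded losses, so the claim follows.

For $\bar R$ we can even take $\kappa\equiv1$. Replace each such hypothesis by two regressors of half its weight, equal to it on the cube and to $\pm k$ outside. Their rewards outside the cube cancel as $k\to\infty$.

**Theorem 5** *Let $\mathcal H$ and $\mathcal K$ have finite pseudodimension, and run $T_n$ iterations, where $T_n\to\infty$ and $T_n\log T_n=o(n)$. Assume one of the following.*

*(i) We run Figure 1, the base class is rich for $R$, and $\gamma_X>0$ almost surely.*

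*(ii) We run the two-sided variant, and the base class is rich for $\bar R$.*

*If the modal centers almost surely form an interval, then $L(f_n)\to L^*$ almost surely. Without this condition, $L(f_{n,\hat s})\to L^*$ almost surely, where $\hat s$ minimizes the error on an independent sample of size $n$.*

*Proof.* For $B>0$, let $\phi_B(t)=\min\{e^{-t},e^B\}$.

*Trimming.* Let $\mu^B=\frac12\int_{-\lambda}^\lambda\delta_{q_s}ds$, where $\lambda=\min\{\Lambda,B\}$. This vote has the same median as $\mu$, and each of its other quantiles is unchanged or infinite. Its one-sided margins $G^\pm$ are $F^\pm$ clipped to $[-B,B]$. We claim that
$$\bar r(\mu^B)\le\mathbf E[\phi_B(F^+)+\phi_B(F^-)]+2e^{-B},\qquad\tilde r(\mu^B)\le\mathbf E\phi_B(F)+e^{-B}. \tag{12}$$
The first inequality is immediate. The second follows from (2) if $\Lambda\le B$. If $\Lambda>B$, then $\tilde r(\mu^B)=\mathbf EQ$ with $Q=e^{-G^+}+e^{-G^-}-e^{-B}$. Applying (3) to $\mu^B$ gives $Q\le e^B$. Moreover $e^{-G^\pm}\le e^{-F^\pm}+e^{-B}-e^{-\Lambda}$, so applying (3) to $\mu$ gives $Q\le e^{-F}+e^{-B}$. This proves (12).

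*Uniform convergence.* We use two standard results. A $[0,1]$-valued class of pseudodimension $p$ has $L_1$ covering numbers $\mathcal N_1(u)\le e(p+1)(2e/u)^p$ for $u\le1$ [18]. For a $[0,M]$-valued class, the largest deviation of an empirical mean from its expectation exceeds $u$ with probability at most $8\,\mathbf E\mathcal N_1(u/8)\,e^{-nu^2/(128M^2)}$ [19, Theorem 9.1].

Apply the first result to $\kappa$ and to the two indicators $I\{h(\mathbf x)>y+\epsilon\}$ and $I\{h(\mathbf x)<y-\epsilon\}$. Sums of $T$ terms $\alpha\kappa\theta$ with $\alpha\in[0,1]$ then have covering numbers at most $(CT/u)^{CT}$, where $C$ depends only on the base class. The function $\phi_B$ is bounded and Lipschitz. By the second result and Borel–Cantelli, its empirical means converge uniformly over the $T_n$-term sums, almost surely for all integers $B$.

*Conclusion.* Consider (i). Apply Lemma 2 and the strong law of large numbers to a fixed sequence of finite ensembles approaching $R^*$. This gives $\limsup_n\hat R(F_n)\le R^*$ almost surely. Since $\phi_B(t)\le e^{-t}$, uniform convergence and (12) yield
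$$\limsup_n\tilde R(\boldsymbol\mu_n^B)\le R^*+e^{-B}\quad\text{for every integer }B\ge1.$$
So on almost every sample sequence there are $B_n\to\infty$ with $\tilde R(\boldsymbol\mu_n^{B_n})\to R^*$. Trimming preserves the median and cannot reduce the error of a quantile. Corollary 1 therefore gives $\inf_sL(f_{n,s})\to L^*$, together with the claim about the median. Case (ii) is the same, with Theorem 4 and (8) in place of Corollary 1.

Finally, the events $\{f_{n,s}(X)>Y+\epsilon\}$ are nested in $s$, and so are the events $\{f_{n,s}(X)<Y-\epsilon\}$. Each family has VC dimension at most one. Conditionally on $D_n$, the two results above show that the validation errors converge uniformly in $s$, almost surely. This proves the claim about $\hat s$. ∎

## 5 Conclusion

The objective of localized median boosting estimates the center of the modal interval wherever that interval holds a majority, and it obeys an excess-risk bound with the same sharp function as ADABOOST. The confidence functions are essential for this: without them, the worst-case error of a minimizer is asymptotic to $(4/e)\sqrt{L^*}/\log(1/L^*)$. Rescaling gives a consistent algorithm, and separating the two sides of the tube removes the need for both localization and the majority condition. These results concern the 0–1 cost with $\varrho=0$ and an edge-maximizing base learner. We have not treated the other costs allowed in [2].

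## Footnotes

¹ The functions we optimize over $z$ are jointly Borel and semicontinuous on a compact interval. By the measurable projection theorem, their optima and extreme optimizers are measurable for the completed law of $X$. We assume the usual measurability of suprema over the base class.

## References

[1] B. Kégl, "Robust regression by boosting the median," in *Proc. COLT*, 2003, pp. 258–272.

[2] B. Kégl, "Generalization error and algorithmic convergence of median boosting," in *Advances in Neural Information Processing Systems*, vol. 17, 2004.

[3] S. Hanneke, A. Kontorovich, and M. Sadigurschi, "Sample compression for real-valued learners," in *Proc. ALT*, 2019.

[4] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas, "Optimal learners for realizable regression: PAC learning and online learning," in *Advances in Neural Information Processing Systems*, vol. 36, 2023.

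[5] J. Qian and S. Ge, "$(\alpha,\beta)$-stability for boosting vector-valued prediction," arXiv:2602.18866, 2026.

[6] J. Friedman, T. Hastie, and R. Tibshirani, "Additive logistic regression: a statistical view of boosting," *Annals of Statistics*, vol. 28, 2000.

[7] T. Zhang, "Statistical behavior and consistency of classification methods based on convex risk minimization," *Annals of Statistics*, vol. 32, 2004.

[8] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe, "Convexity, classification, and risk bounds," *Journal of the American Statistical Association*, vol. 101, 2006.

[9] P. L. Bartlett and M. Traskin, "AdaBoost is consistent," *Journal of Machine Learning Research*, vol. 8, 2007.

[10] M.-J. Lee, "Mode regression," *Journal of Econometrics*, vol. 42, 1989.

[11] F. Pedregosa, F. Bach, and A. Gramfort, "On the consistency of ordinal regression methods," *Journal of Machine Learning Research*, vol. 18, 2017.

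[12] H.-T. Lin and L. Li, "Large-margin thresholded ensembles for ordinal regression: theory and practice," in *Proc. ALT*, 2006.

[13] J. Bi and K. P. Bennett, "A geometric approach to support vector regression," *Neurocomputing*, vol. 55, 2003.

[14] M. J. Schervish, "A general method for comparing probability assessors," *Annals of Statistics*, vol. 17, 1989.

[15] A. I. Jordan, A. Mühlemann, and J. F. Ziegel, "Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals," *Annals of the Institute of Statistical Mathematics*, vol. 74, 2022.

[16] Y. Liu, "Fisher consistency of multicategory support vector machines," in *Proc. AISTATS*, 2007.

[17] I. Mukherjee, C. Rudin, and R. E. Schapire, "The rate of convergence of AdaBoost," arXiv:1106.6024, 2011.

[18] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *Journal of Combinatorial Theory, Series A*, vol. 69, 1995.

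[19] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
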